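\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}^{n-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The depth of the median of a convex set on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of a convex subset of the sphere is the point of least average
geodesic distance to it. We prove that, in every dimension, a hemisphere
containing the median contains at least $1/16$ of the set, and we construct
examples which rule out any constant larger than $1/4$. The value $1/4$ is
exact on the two-sphere, and in all higher dimensions for sets with an axis
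of symmetry. The same results hold for the geometric median of a log-concave
measure. They give worst-case guarantees for the optimal algorithm for
halfspace learning.
\end{abstract}

\section{Introduction}

Let $K\subset\R^n$, $n\geq3$, be a closed convex cone with nonempty interior
which is contained in a halfspace, and let $K_1=K\cap\Sp$. Write $\sigma$ for
the uniform probability measure and $\rho$ for the geodesic distance on
$\Sp$. Maurer \cite[Theorem 3]{Maurer} proved that the function
\[
\psi_K(w)=\int_{K_1}\rho(w,y)\,d\sigma(y)
\]
has a unique minimizer $w_K$ on $\Sp$, that $w_K\in K$, and that
$\ip{w_K}{y}\geq0$ for all $y\in K$. We call $w_K$ the median, and we ask how
far the conclusion $w_K\in K$ can be strengthened. The natural measure is the
halfspace depth
\[
\delta(K)=\inf\left\{\frac{\sigma(K_1\cap H)}{\sigma(K_1)}:
H\text{ is a closed hemisphere containing }w_K\right\}.
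\]
With $\delta_n$ the infimum of $\delta(K)$ over all such cones in $\R^n$, we
will prove that
\begin{equation}\label{main}
\delta_3=\frac14\qquad\text{and}\qquad
\frac1{16}\leq\delta_n\leq\frac14\quad\text{for all }n\geq3 .
\end{equation}
In every dimension the infimum equals $1/4$ if we admit only sets which are
symmetric about a great circle. For small $n$ the lower bound improves, for
instance to $\delta_4\geq3/16$. We do not determine $\delta_n$ for $n\geq4$.

The model for (\ref{main}) is Gr\"unbaum's inequality \cite{Grunbaum}, by
which the centroid of a convex body has depth at least $1/e$. The same holds
for the mean of a log-concave measure \cite{LV}, and the sharp inequality for
the spherical centroid was recently found in \cite{MRTY}. By (\ref{main}) the
median obeys an inequality of this kind, but with a smaller constant.
Gr\"unbaum's argument does not apply to it, because medians do not commute
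with projections. The metric also matters: the point of least average
$\ell_1$-distance to a vector of $d$ independent standard exponential
variables is $(\ln2,\dots,\ln2)$, and its depth is exponentially small in $d$.

The closest work on the euclidean median seems to be that of Minsker and
Strawn \cite[Theorem 3.3]{MS}. They bound its distance from the mean by the
largest standard deviation times a ratio of negative moments. This ratio is
at least one, and a point one standard deviation from the mean can have depth
zero. We know of no earlier dimension-free bound on the depth of the median,
either on the sphere or in euclidean space.

\section{Consequences for halfspace learning}

In the experiment of \cite{Maurer} a target $u$ is drawn from $\sigma$, and
the learner sees points $x_i$ with labels $y_i=\operatorname{sign}\ip{u}{x_i}$.
Given the sample, $u$ is uniformly distributed on $K_1$, where
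\[
K=\{v:\ip{v}{y_ix_i}\geq0\text{ for all }i\}.
\]
For a uniformly distributed test point, the hypothesis with the least
probability of error is $w_K$. This optimality says nothing about other test
points, but (\ref{main}) does. The passage from depth to learning follows
Gilad-Bachrach, Navot and Tishby \cite{GNT}, who treated the center of mass.

Fix any test point $x$. Up to a null set, the targets which label $x$ as
$w_K$ does fill a hemisphere containing $w_K$. So $w_K$ errs with conditional
probability at most $1-\delta_n$. The best possible prediction is the
majority vote over $K_1$, and if it differs from that of $w_K$, then it errs
with probability at least $\delta_n$. Hence, for every sample and every test
point,
\[
\Pr\{w_K\text{ errs}\}\leq\frac{1-\delta_n}{\delta_n}
\Pr\{\text{the majority vote errs}\}.
\]
The factor is at most $15$, and it equals $3$ for $n=3$. No factor below $3$
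is possible for any $n\geq3$: the cones constructed below come from samples
of size $2n-3$, and on suitable test points $w_K$ contradicts almost three
quarters of the consistent hypotheses. The center of mass has the factor
$e-1<2$. So the algorithm which is best on average is worse than the center
of mass in this worst-case sense, but only by a constant.

We also obtain a mistake bound. Suppose that the points arrive one at a time
in an arbitrary sequence, and that each label is predicted with the current
median. Every mistake removes at least $1/16$ of the consistent hypotheses.
The number of mistakes is therefore at most $16\ln(1/\sigma(K_1))$, where $K$
is the final cone.

\section{Proof of the main result}

\begin{notation}
A random vector is called log-concave if it has a log-concave density. For
such a vector $X$ in $\R^d$ and $u\neq0$ we write
\[
s(u)=\Pr\{\ip{u}{X}<0\},
\]
and $p(u)$ for the density of $\ip{u}{X}$ at $0$. We say that $X$ has median
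$0$ if $\E[X/|X|]=0$, that is, if $0$ minimizes $w\mapsto\E|X-w|$. The letter
$G$ denotes a standard Gaussian vector, and $Z_\pm=\max\{\pm Z,0\}$.
\end{notation}

We use three published results. Surjective linear images of log-concave
vectors are log-concave, and the distribution function of a log-concave
variable is a log-concave function (Pr\'ekopa \cite{Prekopa}). A real
log-concave $Z$ satisfies Gr\"unbaum's inequality
$1/e\leq\Pr\{Z<\E Z\}\leq1-1/e$ \cite[Lemma 5.12]{LV}. Finally, if $f$ is a
log-concave density on $\R^2$ which is positive near $0$, then
\begin{equation}\label{ball}
\theta\mapsto\left(2\int_0^\infty tf(t\theta)\,dt\right)^{1/2}
\end{equation}
is the radial function of a convex body with $0$ in its interior (Ball
\cite{Ball}; see \cite[Section 2.5]{BGVV} for densities which are not even).

\begin{lemma}\label{line}
Let $Z$ be real and log-concave, with $s=\Pr\{Z<0\}\in(0,1)$ and density $p$
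at $0$. Then

(i) $\Pr\{Z<t\}\leq s\exp(pt/s)$ for all $t\in\R$.

(ii) $p\,\E Z_-\leq s^2$, \ $p\,\E Z_+\leq(1-s)^2$ and
$p\,\E Z\geq s(\ln(1/s)-1)$.

(iii) $p\,\E|Z|\geq B(s)$, where $B(s)=-s\ln s-(1-s)\ln(1-s)-2s(1-s)$. The
function $B$ is concave and symmetric about $1/2$.
\end{lemma}

\begin{proof}
The logarithm of the distribution function lies below its tangent at $0$,
which is (i). Integration over $t<0$ gives the bound on $\E Z_-$, and passing
to $-Z$ gives the bound on $\E Z_+$. By (i) also
\[
p\,\E Z_+\geq p\int_0^\infty\left(1-se^{pt/s}\right)_+dt=-s\ln s-s(1-s).
\]
Subtracting $p\,\E Z_-\leq s^2$ completes (ii). Adding the corresponding
inequality for $-Z$ gives (iii), and $B''(s)=4-1/(s(1-s))\leq0$.
\end{proof}

The next lemma says that if a line divides the mass in the ratio $s:(1-s)$,
then the centroid of the section along this line has depth at least $s(1-s)$.
As in Gr\"unbaum's proof, we compare with a triangle.

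\begin{lemma}\label{plane}
Let $(Z,Y)$ have a log-concave density $f$ on $\R^2$, and let
$s=\Pr\{Z<0\}\in(0,1)$.

(i) If $\bar y=\int yf(0,y)\,dy\big/\int f(0,y)\,dy$, then
$\Pr\{Y<\bar y\}\geq s(1-s)$.

(ii) If $\Pr\{Y<0\}<s(1-s)$, then for all $t>0$
\[
\Pr\{Z+tY<0\}<s<\Pr\{Z-tY<0\}.
\]
\end{lemma}

\begin{proof}
(i) The line $z=0$ meets the interior of the support of $f$, so $(0,\bar y)$
is an interior point. After a translation $\bar y=0$. Let $L$ be the convex
body given by (\ref{ball}). The area of $L$ in any sector with vertex $0$
equals the probability of that sector. Since $\int yf(0,y)\,dy=0$, the
vertical chord of $L$ through $0$ has midpoint $0$. After an area-preserving
rescaling of the axes its endpoints are $(0,\pm1)$. Let $[-\alpha,\beta]$ be
the horizontal chord through $0$, and let $y\leq1+kz$ be a supporting
halfplane of $L$ at $(0,1)$.

Let $L'\subseteq L$ be the union of $L\cap\{y\geq0\}$ and the triangle with
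vertices $(0,-1)$, $(-\alpha,0)$, $(\beta,0)$. Denote by $P$ and $Q$ the
areas of $L'$ in $z\leq0$ and $z\geq0$. A segment from $(0,-1)$ to a point of
$L\cap\{y\geq0\}$ crosses the horizontal axis within $[-\alpha,\beta]$.
Therefore
\[
L'\cap\{z\geq0\}\subseteq\{z\geq0,\ z/\beta-1\leq y\leq1+kz\}.
\]
If $k<1/\beta$, the set on the right is a triangle of area $2/(1/\beta-k)$.
So in all cases $2/Q\geq1/\beta-k$, and likewise $2/P\geq1/\alpha+k$. Adding
these gives
\[
\frac{PQ}{P+Q}\leq\frac{2}{1/\alpha+1/\beta}\leq\frac{\alpha+\beta}{2}.
\]
Both partial derivatives of $PQ/(P+Q)$ are at most $1$. Increasing $(P,Q)$ to
$(s,1-s)$ we obtain
\[
s(1-s)\leq\frac{\alpha+\beta}2+\operatorname{area}(L\setminus L')
=\operatorname{area}(L\cap\{y<0\})=\Pr\{Y<0\}.
\]

(ii) Let $F(t)=\Pr\{Z+tY<0\}$. By Fubini's theorem
\[
F(t)=s-\int_0^t\int yf(-\tau y,y)\,dy\,d\tau .
\]
If $F(\tau)(1-F(\tau))>\Pr\{Y<0\}$, then (i), applied to $(Z+\tau Y,Y)$,
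shows that the inner integral is positive. So the continuous function $F$ is
strictly decreasing near every point where it equals $s$. It can therefore
take this value only at $t=0$, and (ii) follows.
\end{proof}

\begin{lemma}\label{project}
Let $X$ be log-concave in $\R^d$, $d\geq2$, with median $0$. Let $b$ be a
unit vector, $\Pi$ the orthogonal projection onto $b^\perp$,
$\lambda\in b^\perp$, and
\[
X_\lambda=\Pi X+\ip{b}{X}\lambda .
\]
Suppose that $\E[\ip{\lambda}{X_\lambda}/|X_\lambda|]=0$, and that
$\Pr\{\ip{u}{X_\lambda}<0\}\geq c>0$ for all nonzero $u\in b^\perp$. Then
$s(b)\geq c(1-c)$.
\end{lemma}

\begin{proof}
Write $G=U+gb$ with $U\in b^\perp$, and put
\[
G'=U+\ip{U}{\lambda}b,\qquad h=g-\ip{U}{\lambda}.
\]
Then $G=G'+hb$ and $\ip{G'}{X}=\ip{U}{X_\lambda}$, so $c\leq s(G')\leq1-c$.
If $s(b)<c(1-c)$, then Lemma \ref{plane}(ii), with $Z=\ip{G'}{X}$ and
$Y=\ip{b}{X}$, gives
\begin{equation}\label{sign}
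h\,(s(G)-s(G'))<0\quad\text{almost surely.}
\end{equation}
For fixed $x\neq0$ we have
$\E[G\,1_{\{\ip{G}{x}<0\}}]=-(2\pi)^{-1/2}x/|x|$. Since $X$ has median $0$,
it follows that $\E[G\,s(G)]=0$. As $h$ is linear in $G$, this gives
$\E[h\,s(G)]=0$. The same identity in $b^\perp$ and the independence of $g$
and $U$ give
\[
\E[h\,s(G')]=-\E[\ip{U}{\lambda}s(G')]
=(2\pi)^{-1/2}\,\E\frac{\ip{\lambda}{X_\lambda}}{|X_\lambda|}=0 .
\]
This contradicts (\ref{sign}).
\end{proof}

\begin{theorem}\label{flat}
Let $X$ be log-concave in $\R^d$ with median $0$, and let
$q=\min_{|u|=1}s(u)$.

(i) $q\geq c_d$, where $c_1=1/2$ and $c_{d+1}=c_d(1-c_d)$. Thus $c_2=1/4$ and
$c_3=3/16$.

(ii) If the law of $X$ is invariant under the reflection in a line through
$0$, then $q\geq1/4$.

(iii) $q\geq1/16$ in every dimension.
\end{theorem}

\begin{proof}
For $d=1$ we have $q=1/2$, so let $d\geq2$. The function $s$ is continuous on
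the unit sphere. Choose a unit vector $b$ with $s(b)=q$ and put
$Y=\ip{b}{X}$. We may assume that $q<1/2$.

(i) The map $M(\lambda)=\E[X_\lambda/|X_\lambda|]$ from $b^\perp$ to itself
is continuous. As $|\lambda|\to\infty$, dominated convergence shows that
$\ip{M(\lambda)}{\lambda/|\lambda|}$ tends uniformly to
$\E\operatorname{sign}Y=1-2q>0$. So $M$ points outward on a large sphere, and
by Brouwer's theorem it has a zero $\lambda$. Then $X_\lambda$ is log-concave
in dimension $d-1$ with median $0$. By induction Lemma \ref{project} applies
with $c=c_{d-1}$.

(ii) Let $a$ span the line. If $\ip{a}{b}=0$, then $Y$ is symmetric and
$q=1/2$. Otherwise take $\lambda=-\Pi a/\ip{a}{b}$. The linear map
$X\mapsto X_\lambda$ annihilates $a$, so reflecting $X$ changes the sign of
$X_\lambda$. Hence $X_\lambda$ is symmetric, and Lemma \ref{project} applies
with $c=1/2$.

(iii) By (i) we have $q>0$. Define
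\[
j(u)=p(u)\ln\frac{s(u)(1-s(u))}{q},
\]
and note that $j(tu)=j(u)/|t|$ for $t\neq0$. We show that $\E j(G)\leq0$
always holds, and that $q\leq1/16$ would imply $\E j(G)>0$.

\emph{Step 1. The median is an average of centroids of sections.} By polar
coordinates and rotation invariance there is a constant $C_d\in(0,\infty)$
such that, for measurable $\varphi\geq0$,
\begin{equation}\label{sections}
\E\left[\frac1{|G|}\int_{G^\perp}\varphi\right]
=C_d\int_{\R^d}\frac{\varphi(x)}{|x|}\,dx .
\end{equation}
Let $f$ be the density of $X$, so that $p(u)=|u|^{-1}\int_{u^\perp}f$. Since
$f$ is bounded and $d\geq2$, we have $\E p(G)<\infty$. The logarithm in $j$
is bounded, so $j(G)$ is integrable. Let $\bar y(u)$ be the mean of
$\ip{b}{\cdot}$ under the normalized restriction of $f$ to $u^\perp$.
Applying (\ref{sections}) to the positive and negative parts of
$\ip{b}{x}f(x)$ we get
\[
\E[p(G)\bar y(G)]=C_d\,\E[Y/|X|]=0 .
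\]
For $u$ not parallel to $b$, Lemma \ref{plane}(i) and Lemma \ref{line}(i)
give
\[
s(u)(1-s(u))\leq\Pr\{Y<\bar y(u)\}\leq q\exp\left(p(b)\bar y(u)/q\right).
\]
So $j(u)\leq(p(b)/q)\,p(u)\bar y(u)$, and therefore
\begin{equation}\label{negative}
\E j(G)\leq0 .
\end{equation}

\emph{Step 2. Reduction to lines.} From now on suppose that $q\leq1/16$. By
Gr\"unbaum's inequality $v=\E X$ is not zero, and after rescaling $X$ we have
$|v|=1$. The projection of $X$ onto $v^\perp$ has mean zero. So Lemma
\ref{project} applies to the direction $v$, with $\lambda=0$ and $c=1/e$, and
yields
\begin{equation}\label{meandirection}
s(v)\geq\kappa,\qquad\text{where }\kappa=e^{-1}(1-e^{-1})=0.2325\ldots
\end{equation}
We will show that for every nonzero $U\in v^\perp$ and every $\tau>0$
\begin{equation}\label{window}
I(U,\tau)=\int_{|t|\geq\tau}j(v+tU)\,\frac{dt}{|t|}>0 .
\end{equation}
The substitution $g=1/t$ turns $I(U,\tau)$ into
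$\int_{-1/\tau}^{1/\tau}j(U+gv)\,dg$. Here the integrand is bounded on the
whole line, because $p(u)\leq1/\E|\ip{u}{X}|$ by Lemma \ref{line}(ii). The
standard Gaussian density on $\R$ is a positive mixture of indicators of
symmetric intervals. Writing $G=U+gv$, we see that (\ref{window}) implies
$\E j(G)>0$, contrary to (\ref{negative}).

\emph{Step 3. Bounds along a line.} Fix $U$ and let $Z_t=\ip{v+tU}{X}$. Write
$s_t,p_t,j_t$ for the values of $s,p,j$ at $v+tU$. We have $\E Z_t=1$, so
$q\leq s_t\leq1-1/e$. Call $t$ shallow if $s_t\leq0.067$. Since
$0.067\cdot0.933>1/16$, we have $j_t>0$ unless $t$ is shallow. If no $t$ is
shallow, (\ref{window}) is clear.

For shallow $t$, Lemma \ref{line}(ii) and $\E(Z_t)_+\geq1$ give
$p_t\leq(1-q)^2$. Also $s_t(1-s_t)\geq q(1-q)$. The function
$-(1-q)^2\ln(1-q)$ increases on $[0,1/16]$, and so
\begin{equation}\label{loss}
j_t\geq(15/16)^2\ln(15/16)\geq-0.057\quad\text{for all }t.
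\end{equation}
For shallow $t$ the same lemma gives $p_t\geq s_t(\ln(1/s_t)-1)$ and
$\E(Z_t)_-\leq s_t^2/p_t$, whence
\begin{equation}\label{norm}
\E|Z_t|=1+2\E(Z_t)_-\leq1+\frac{2s_t}{\ln(1/s_t)-1}\leq1.08 .
\end{equation}

By (\ref{meandirection}) the point $0$ is not shallow. Nor is any $t$ of
large modulus, since $s_t\to s(\pm U)\geq1/e$ as $t\to\pm\infty$. So the
shallow points form a compact set. Multiplying $U$ by a nonzero scalar only
changes $\tau$ in (\ref{window}), so we may assume that the largest shallow
point is $1$. For $t>0$ we have
\begin{equation}\label{mirror}
Z_{-t}=(1+t)Z_0-tZ_1 .
\end{equation}
As $s_0(1-s_0)\geq\kappa(1-\kappa)>0.178>s_1$, Lemma \ref{plane}(ii) applies
to $(Z_0,Z_1)$ and gives $s_{-t}>s_0$. Thus $\kappa\leq s_{-t}\leq1-\kappa$,
and all shallow points are positive. Since $B(\kappa)>0.185$, Lemma
\ref{line}(iii) now gives
\begin{equation}\label{gain}
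j_{-t}\geq\frac{0.185\,\ln(16\cdot0.178)}{\E|Z_{-t}|}
\geq\frac{0.19}{\E|Z_{-t}|}\quad\text{for all }t>0 .
\end{equation}

\emph{Step 4. The negative half-line outweighs the shallow points.} Let $t_0$
be the smallest shallow point and $r=\max\{\tau,t_0\}$. If $r\geq1$, the
integrand in (\ref{window}) is positive almost everywhere. Let $r<1$. From
$(1-t_0)Z_0=Z_{t_0}-t_0Z_1$ and (\ref{norm}) we get
\[
\E|Z_0|\leq1.08\,\frac{1+t_0}{1-t_0}\leq1.08\,\frac{1+r}{1-r}.
\]
By (\ref{mirror}) it follows that $\E|Z_{-t}|\leq1.08\,(1+r+2t)/(1-r)$ for
$t>0$. The integrand in (\ref{window}) can be negative only on $[r,1]$. With
(\ref{loss}), (\ref{gain}) and $r=e^{-2\theta}$ we obtain
\begin{align*}
I(U,\tau)&\geq\frac{0.19}{1.08}\int_r^\infty\frac{(1-r)\,dt}{t(1+r+2t)}
-0.057\ln\frac1r\\
&=\frac{0.19}{1.08}\,\tanh\theta\,\ln\frac{e^{2\theta}+3}{2}-0.114\,\theta .
\end{align*}
The last logarithm is at least $\sqrt{1+\theta^2}\,\ln2$. Indeed, for
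$\theta\leq1$ the inequality $e^{2\theta}+3\geq4e^{\theta/2}$ bounds it below
by $\ln2+\theta/2\geq(1+\theta^2/2)\ln2$. For $\theta\geq1$ it is at least
$2\theta-\ln2\geq\theta\geq\sqrt2\,\theta\ln2$. Moreover
$\tanh\theta\geq\theta/\sqrt{1+\theta^2}$, because $\sinh\theta\geq\theta$.
Hence
\[
I(U,\tau)\geq\left(\frac{0.19\ln2}{1.08}-0.114\right)\theta
\geq(0.121-0.114)\,\theta>0 .
\]
This proves (\ref{window}), and with it (iii).
\end{proof}

We return to the sphere. Call $K$ symmetric about a great circle if it is
invariant under an orthogonal map which equals the identity on a
two-dimensional subspace and minus the identity on its orthogonal complement.

\begin{theorem}\label{sphere}
Let $n\geq3$, and let $K\subset\R^n$ be a closed convex cone with nonempty
interior, contained in a halfspace.

(i) $\delta(K)\geq\max\{1/16,c_{n-1}\}$. In particular $\delta(K)\geq1/4$ if
$n=3$.

(ii) If $K$ is symmetric about a great circle, then $\delta(K)\geq1/4$.

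(iii) There are such cones $K^\epsilon\subset\R^n$, symmetric about a great
circle and with $2n-3$ facets, for which $\delta(K^\epsilon)\to1/4$ as
$\epsilon\to0$.
\end{theorem}

\begin{proof}
(i) Let $w=w_K$, and let $W$ be a standard Gaussian vector in $\R^n$
conditioned to lie in $K$. Then $W$ is log-concave and $W/|W|$ is uniform on
$K_1$. The orthogonal projection $X$ of $W$ onto $w^\perp$ is log-concave in
dimension $n-1$. The function $\rho(\cdot,W/|W|)$ is $1$-Lipschitz, and its
gradient at $w$ is almost surely $-X/|X|$. Differentiating $\psi_K$ under the
integral at its minimum gives
\begin{equation}\label{stationary}
\E[X/|X|]=0 .
\end{equation}
A closed hemisphere containing $w$ has the form
$H=\{y\in\Sp:\ip{u+\beta w}{y}\geq0\}$ with $u\perp w$ and $\beta\geq0$.
Since $\ip{w}{W}\geq0$ by Maurer's theorem,
\[
\sigma(K_1\cap H)/\sigma(K_1)\geq\Pr\{\ip{u}{X}\geq0\}.
\]
The right side is $1$ if $u=0$ and $s(-u)$ otherwise. Now apply parts (i) and
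(iii) of Theorem \ref{flat}.

(ii) By uniqueness the symmetry fixes $w$. It therefore acts on $w^\perp$ as
the reflection in a line, and Theorem \ref{flat}(ii) applies to $X$.

(iii) Let $D=\{(x,y,\xi):|x|\leq y\leq1,\ \xi\in[-1,1]^{n-3}\}$. For
$0<\epsilon<1$ let $K^\epsilon$ be the cone generated by the points
\[
A=(1,\epsilon x,\epsilon^2y,\epsilon^2\xi),\qquad(x,y,\xi)\in D .
\]
For $n=3$ this is the cone over a very flat isosceles triangle. In these
coordinates $\sigma$ has a density proportional to $J=|A|^{-n}$, and
$J=1+O(\epsilon^2)$. Here and below the constants depend only on $n$.

The cone is invariant under $(x,\xi)\mapsto(-x,-\xi)$. Its median is unique
and lies in it, so it has the form $w=\gamma(1,0,\epsilon^2\eta,0)$, where
$0\leq\eta\leq1$ and $\gamma=(1+\epsilon^4\eta^2)^{-1/2}$. The unit vector
$b=\gamma(-\epsilon^2\eta,0,1,0)$ is orthogonal to $w$, and
$\ip{b}{A}=\gamma\epsilon^2(y-\eta)$. The projection of $A$ onto $w^\perp$
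has length
\[
\epsilon\sqrt{x^2+\epsilon^2R^2},\qquad
\text{where }R^2=\gamma^2(y-\eta)^2+|\xi|^2 .
\]
So the component of (\ref{stationary}) along $b$ reads
\begin{equation}\label{example}
\int_D\frac{(y-\eta)\,J}{\sqrt{x^2+\epsilon^2R^2}}\,dx\,dy\,d\xi=0 .
\end{equation}
Since $|y-\eta|/2\leq R\leq\sqrt n$, we have
\begin{align*}
\int_{-y}^y\frac{dx}{\sqrt{x^2+\epsilon^2R^2}}
&=2\ln\frac{y+\sqrt{y^2+\epsilon^2R^2}}{\epsilon R}\\
&=2\ln\frac1\epsilon+O\left(1+|\ln y|+\big|\ln|y-\eta|\big|\right).
\end{align*}
The integral of the error term over $y$ and $\xi$ is bounded uniformly in
$\eta$. Replacing $J$ by $1$ changes (\ref{example}) by
$O(\epsilon^2(1+\ln(1/\epsilon)))$. Therefore
\[
\ln\frac1\epsilon\int_0^1(y-\eta)\,dy=O(1),
\]
and $\eta\to1/2$. The hemisphere $\ip{b}{\cdot}\leq0$ contains $w$ and cuts
from $D$ the part where $y\leq\eta$. This part has relative measure
$\eta^2+O(\epsilon^2)$, which tends to $1/4$. Together with (ii) this proves
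(iii).
\end{proof}

\textbf{Remark.} The vectors $X$ obtained from $K^\epsilon$ show that, for
every $d\geq2$, no constant in Theorem \ref{flat} can exceed $1/4$. It seems
plausible that $1/4$ is the correct constant without any symmetry.

Maurer's theorem also covers the cost $\rho^k$ for every $k\geq1$, but no
bound on the depth holds uniformly in $k$. As $k\to\infty$ the minimizer
tends to the center of the smallest cap containing $K_1$. For the flat
triangle above, this center is the midpoint of the longest side, so the depth
tends to zero.

\end{document}
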